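# Robust Federated Learning with an Optimal Number of Secure Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Median aggregation protects federated learning from faulty clients, but under secure multi-party computation (MPC) it requires costly comparisons. To run $T$ steps on a $d$-dimensional model with added error $\epsilon'$, the bucketed median of Liu et al. (2021) needs a number of comparisons proportional to $Td^2/\epsilon'$. We give a two-server protocol that needs five comparisons per step on average, adds nothing to the error floor, and tolerates any minority of faulty clients. With $K$ comparisons in total, it reaches expected mean squared gradient $\epsilon^2+O(\beta\Delta/K)$. Here $\epsilon$ is the accuracy of the client gradients, $\beta$ is the smoothness, and $\Delta$ is the initial loss gap. In high dimension, no protocol that releases $K$ bits does better, apart from the constant in the second term. We also determine the optimal order of the error in every stronger normalized $\ell_p$ norm, including the maximum norm. It is $\epsilon^2+\beta\Delta\min\{1,\,p/K,\,(\log d)/K\}$.

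## 1 Introduction

Federated Learning (FL) lets institutions train a common model while each keeps its own data (McMahan et al., 2017). Since individual updates can expose that data, they are often aggregated under MPC (Bonawitz et al., 2017). Sums are cheap to compute on secret shares, but one faulty client can move a sum arbitrarily far. The median resists such clients (Yin et al., 2018), at the price of secure comparisons.

Liu et al. (2021) made the number of comparisons independent of the number of clients by dividing each coordinate into $b$ buckets. Their main result (their Theorem 6.2) gives

$$\min_{0\le t\le T}\frac1d\|\nabla F(\boldsymbol w_t)\|_2^2\le \frac{2\beta F(\boldsymbol w_0)}{T+1}+(\epsilon+\epsilon')^2 \tag{1}$$

whenever a majority of the clients have $\epsilon$-accurate gradients. It uses $Tdb$ comparisons with $b\ge dB\beta/(2\epsilon')$, and it assumes that the adaptive bucket range never exceeds a constant $B$.

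We ask how many comparisons the entire training run needs. Our main contribution is a **voting protocol whose total cost is optimal up to a constant factor**. It has the following features.

- **Scalability.** The right side of (1) is attained in expectation with $15(T+1)$ comparisons, plus one additive logarithmic term. There is no factor of $d$ or $1/\epsilon'$, and the range is not assumed to stay bounded.
- **Robustness at the exact floor.** The error tends to $\epsilon^2$ with coefficient one, even if faulty clients contradict themselves from one comparison to the next.
- **Stronger stationarity.** The average over coordinates in (1) can hide a partial derivative whose square is $d$ times the bound. We control the normalized $\ell_p$ norm with $O(p)$ comparisons per step, and every coordinate with $O(\log d)$.
- **Minimal disclosure.** Only comparison results are opened. For every $p\in[2,\infty]$ we prove a matching high-dimensional lower bound on the number of opened bits. It holds however those bits are computed.

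## 2 Related Work

Tueno et al. (2019) compute ranked elements securely through pairwise comparisons. Liu et al. (2021) replace these by a histogram, following Corrigan-Gibbs & Boneh (2017), and we adopt their setting. Binary search on private counts goes back to Aggarwal et al. (2004), and Touat et al. (2026) use a binary-search median for robust learning under MPC. Bisection costs $\log(\text{range}/\text{precision})$ comparisons for each aggregated coordinate. Our cost per coordinate is constant at every precision.

Majority vote on signs is cheaper than a median. It was analyzed by Bernstein et al. (2019), and against omniscient adversaries by Paz et al. (2026). Joo et al. (2026) evaluate it securely, and FeedSign (Cai et al., 2025) takes one vote per step along a random direction. A sign discards the size of a derivative, and the usual signSGD guarantee concerns the $\ell_1$ norm, which after normalization is weaker than the norm in (1). We know of no earlier result that combines the floor $\epsilon^2$ with an $O(1/K)$ rate in the total number of votes, or that determines the optimal cost for $p>2$.

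Several of our tools are established. Random coordinate descent (Nesterov, 2012) accounts by itself for one factor of $d$ in our savings, and El Gamal & Lai (2016) study it with quantized updates. We also use randomized rounding (Alistarh et al., 2017) and quantizers whose range expands and contracts (Jayant, 1973; Brockett & Liberzon, 2000). Potentials that add a squared radius to the loss appear in stochastic trust-region analysis (Blanchet et al., 2019). Lu & Mazumder (2020) choose coordinates greedily within random subsets. Counting arguments for communication in optimization go back to Tsitsiklis & Luo (1987).

The new parts are a quantizer that pays for its own variance under inconsistent votes, a multiscale nomination rule for $\ell_p$ norms, and the resulting matching bounds.

## 3 Preliminaries

**Federated Learning.** There are two servers and $n=n_1+n_2$ clients, of whom $n_1$ are normal and $n_2$ are faulty. We assume $\alpha=n_2/n<1/2$. A sample $\xi\sim\mathcal D$ has loss $f(\cdot;\xi):\mathbb R^d\to\mathbb R_+$, and the population loss is $F=\mathbb E f(\cdot;\xi)$. Normal client $i$ holds $N$ i.i.d. samples with average loss $\hat F_i$. We write

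$$\|\boldsymbol v\|_{(p)}=d^{-1/p}\|\boldsymbol v\|_p .$$

This norm is nondecreasing in $p$. The bound (1) concerns $p=2$.

**Secure Multi-Party Computation.** Clients split their inputs into two additive shares over $\mathbb Z_{2^\ell}$, where $2^{\ell-1}>2n$. The servers add shares locally. The functionality $\mathcal F_{\rm Comp}$ maps shares of $x$ and $y$ to fresh shares of $\mathbf 1\{x>y\}$, and can be implemented as in Rathee et al. (2020). A *secure comparison* is one call to it. Only integer counts enter the MPC. Local and public computations use real arithmetic.

## 4 Problem Description

### 4.1 Security Threat Model

For privacy, a static semi-honest adversary corrupts at most one server and any set of clients.

For robustness, faulty clients submit well-formed messages with arbitrary contents, as in Liu et al. (2021). They may know all the data and the whole past execution. Their answers to different questions need not agree with any single gradient. The servers generate each public random value jointly when it is needed, so clients cannot predict it.

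### 4.2 Baseline solution

In the bucketed median, each client shares one unit vector of length $b$ per coordinate. The servers compare the $b$ cumulative counts with $n/2$ and return the midpoint of the median bucket.

**Complexity.** A step costs $db$ comparisons. Rounding to a midpoint creates a bias that persists over time, so $b$ must grow as the target error approaches $\epsilon^2$.

## 5 Voting based median computation

**Summary of the key idea.** We locate a partial derivative only roughly, and then spend one vote on a random threshold. This removes the rounding bias but leaves variance. The search range is halved after every step and is doubled only when a vote calls for it. The halvings pay for the number of doublings. Each doubling also forces the mean of the estimate to be large, which creates enough slack in the descent inequality to pay for the variance.

A *vote at $x$*, for a model $\boldsymbol w$ and a coordinate $k$, works as follows. Each normal client shares the bit $\mathbf 1\{\partial_k\hat F_i(\boldsymbol w)>x\}$, and each faulty client shares any bit. With one secure comparison, the servers open the answer *yes* if the sum exceeds $\lfloor n/2\rfloor$, and *no* otherwise.

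---

**Algorithm 1** $\mathrm{VoteMed}(\boldsymbol w,k,B)$, with an integer parameter $r\ge0$

1. Find a bracket $[x_-,x_+]$ and a radius $R$.
   - If the vote at $B$ is yes, vote at $R=2B,4B,\dots$ until the answer is no. The bracket is $[R/2,R]$.
   - Otherwise, if the vote at $-B$ is no, vote at $-R$ for $R=2B,4B,\dots$ until the answer is yes. The bracket is $[-R,-R/2]$.
   - Otherwise, set $R=B$. The bracket is $[-B,B]$.
2. Repeat $r$ times: vote at the midpoint, and replace $x_-$ by it on yes, or $x_+$ by it on no.
3. Draw $u$ uniformly from $[x_-,x_+]$ and vote at $u$. Set $q=x_+$ on yes and $q=x_-$ on no.
4. Return $(q,R)$.

---

Throughout, let

$$\nu=4^{-r},\qquad \eta=\frac1{1+2\nu},\qquad c=\frac{4\eta\nu}{3}<\frac12 .$$

The choice $r=0$ gives $\eta=1/3$ and suffices for all our rates.

---

**Algorithm 2** Training

Input: $\boldsymbol w_0$, smoothness $\beta$, a positive bound $\Gamma\ge\|\nabla F(\boldsymbol w_0)\|_\infty$, and $B_0=2^{-j}\Gamma$ for an integer $j\ge0$.

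For $t=0,\dots,T-1$:

1. Select a coordinate $k_t$, either uniformly or by Algorithm 3.
2. Compute $(q_t,R_t)=\mathrm{VoteMed}(\boldsymbol w_t,k_t,B_t)$. In this call, votes at $x\ge2^t\Gamma$ are answered no by default, and votes at $x\le-2^t\Gamma$ are answered yes by default.
3. Obtain $\boldsymbol w_{t+1}$ by subtracting $\eta q_t/\beta$ from $\boldsymbol w_t(k_t)$. Set $B_{t+1}=R_t/2$.

Output a uniformly random $\hat{\boldsymbol w}$ among $\boldsymbol w_0,\dots,\boldsymbol w_{T-1}$.

---

Uniform selection rarely finds a small set of large derivatives. For $p>2$ we therefore let the clients nominate coordinates.

---

**Algorithm 3** Coordinate selection for the $\ell_p$ norm

1. Draw $\lambda_t\ge1$ with $\Pr[\lambda_t=\lambda]=2^{-\lambda}$. If $\lambda_0+\dots+\lambda_t>4T$, stop training and output $\boldsymbol w_0$.
2. Publish a list of $2^{\lceil p\rceil\lambda_t}$ independent uniform coordinates. If this number is at least $d$, or if $p=\infty$, list all $d$ coordinates instead.
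3. Each client shares a unit vector indexed by the list. A normal client marks an entry $k$ that maximizes $|\partial_k\hat F_i(\boldsymbol w_t)|$.
4. After all shares arrive, draw a uniform rank in $\{1,\dots,n\}$. By binary search with secure comparisons, find the first entry whose cumulative count reaches this rank. Return it as $k_t$.

---

**Complexity.** Algorithm 1 holds at most $3+r+\log_2(R/B)$ votes, and these logarithms telescope during training. Each vote is one round of interaction, in which every client sends one ring element to each server. Algorithm 3 uses at most $\min\{\lceil p\rceil\lambda_t,\lceil\log_2d\rceil\}$ comparisons.

## 6 Theoretical guarantees

We treat robustness and convergence first, then optimality, then security. The proofs are in the appendices.

### 6.1 Robustness and Convergence

Let $\mathcal W$ be a convex set containing every point that the update rule can reach. Let $\Delta\ge F(\boldsymbol w_0)-\inf_{\mathcal W}F$. The choice $\Delta=F(\boldsymbol w_0)$ is always valid. We use the two assumptions of Liu et al. (2021).

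**Assumption 1** (Smoothness). *For $\boldsymbol w,\boldsymbol w'\in\mathcal W$, we have $\|\nabla F(\boldsymbol w)-\nabla F(\boldsymbol w')\|_\infty\le\beta\|\boldsymbol w-\boldsymbol w'\|_1$.*

Call a normal client *$\epsilon$-accurate* if $\sup_{\mathcal W}\|\nabla\hat F_i-\nabla F\|_\infty\le\epsilon$. Let $\delta_{N,\epsilon}$ be the probability that this fails.

**Assumption 2** (Law of large numbers). *For every $\epsilon>0$, $\delta_{N,\epsilon}\to0$ as $N\to\infty$.*

The input $\Gamma$ plays the role of the initial range $p_0$ of Liu et al. When $\mathcal W=\mathbb R^d$ one can take $\Gamma=\sqrt{2\beta\Delta}$, because a step along coordinate $k$ can decrease $F$ by $(\partial_kF)^2/(2\beta)$.

Let $E_\epsilon$ be the event that more than $n/2$ clients are $\epsilon$-accurate. It fails exactly when at least $h=n_1-\lfloor n/2\rfloor=\lceil n(1-2\alpha)/2\rceil$ normal clients are inaccurate. Hence

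$$\Pr[E_\epsilon]=\Pr[\mathrm{Bin}(n_1,\delta_{N,\epsilon})<h]\ge1-\binom{n_1}{h}\delta_{N,\epsilon}^{\,h}, \tag{2}$$

which tends to one under Assumption 2. Liu et al. derive (1) on this same event. They report its probability without the binomial coefficient, which is incorrect (Remark B.1).

In the upper bounds, the data are fixed in $E_\epsilon$ and the faulty clients follow any strategy. Expectations are over the execution.

An answer at $x$ is *sound* for $g$ if yes implies $x\le g+\epsilon$ and no implies $x\ge g-\epsilon$.

**Theorem 6.1** (Robustness). *On $E_\epsilon$, every vote held among the clients is sound for $g=\partial_kF(\boldsymbol w)$. If all answers in a call to Algorithm 1 are sound for $g$, then the call terminates, $|\mathbb Eq-g|\le\epsilon$, and*

$$\mathbb E\Big[-2gq+\eta q^2+c\big(R^2/4-B^2\big)\Big]\le\epsilon^2-g^2. \tag{3}$$

The right side of (3) contains no quantization error. This leads to the main result.

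**Theorem 6.2** (Robust Convergence). *Under Assumption 1, Algorithm 2 with uniform selection uses at most $(5+r)T+j$ secure comparisons in every execution. Let $C=2(1+2\cdot4^{-r})\beta\Delta+B_0^2/2$. On $E_\epsilon$,*

$$\mathbb E\,\frac1d\|\nabla F(\hat{\boldsymbol w})\|_2^2\le\epsilon^2+\frac CT,
\qquad
\Pr\Big[\min_{t<T}\frac1d\|\nabla F(\boldsymbol w_t)\|_2^2\le\epsilon^2+\frac{2C}T\Big]\ge\frac12 .$$

The protocol does not need to know $\epsilon$ or $\alpha$. Taking the minimum over $\lceil\log_2(1/\rho)\rceil$ runs raises the last probability to $1-\rho$.

To compare with (1), take $r=0$ and $B_0\le\epsilon'$, and run $3(T+1)$ steps. The expected error is then at most the right side of (1). For $\epsilon'\le\Gamma$, the number of comparisons is at most

$$15(T+1)+\lceil\log_2(\Gamma/\epsilon')\rceil,\qquad\text{in place of at least}\qquad \frac{Td^2B\beta}{2\epsilon'} .$$

The next result strengthens the norm.

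**Theorem 6.3** (Convergence in stronger norms). *Let $p\in[2,\infty]$. Under Assumption 1, Algorithm 2 with $r=j=0$ and selection by Algorithm 3 uses at most $T\big(5+\min\{4\lceil p\rceil,\lceil\log_2d\rceil\}\big)$ secure comparisons. On $E_\epsilon$,*

$$\mathbb E\|\nabla F(\hat{\boldsymbol w})\|_{(p)}^2\le48\epsilon^2+\frac{96\beta\Delta+9\Gamma^2}{T}.$$

Assumption 1 implies Euclidean smoothness with a constant $L\le d\beta$. When $L$ is much smaller than $d\beta$, it pays to update all coordinates together. The *parallel variant* calls $\mathrm{VoteMed}(\boldsymbol w_t,k,B_t)$ for every $k$, with $r=0$ and no default answers. It collects the results in vectors $\boldsymbol q_t$ and $\boldsymbol R_t$ and sets

$$\boldsymbol w_{t+1}=\boldsymbol w_t-\frac{\boldsymbol q_t}{3L},\qquad B_{t+1}=\frac12\|\boldsymbol R_t\|_{(2)}.$$

**Theorem 6.4** (Parallel updates). *Suppose that $\nabla F$ is $L$-Lipschitz on $\mathcal W$ in the Euclidean norm. Let $B_0>0$ satisfy $B_0\ge\|\nabla F(\boldsymbol w_0)\|_{(2)}$. On $E_\epsilon$, the parallel variant uses at most $d\,(5T+\log_2(1+\epsilon/B_0))$ secure comparisons, and*

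$$\mathbb E\|\nabla F(\hat{\boldsymbol w})\|_2^2\le d\epsilon^2+\frac{6L\Delta+dB_0^2/2}{T}.$$

On $\mathbb R^d$ we may take $B_0^2=2L\Delta/d$, which gives $d\epsilon^2+7L\Delta/T$. This matches the usual floor and iteration rate of gradient descent with the exact median.

### 6.2 Optimality

A *$K$-bit protocol* is one whose output is determined by the public parameters, by random coins independent of the data, and by a string of $K$ bits. The string may be computed in any way from the clients' sample losses, even by a trusted party with unlimited resources. A protocol that opens only the results of at most $K$ comparisons is of this kind, after padding. This covers Algorithm 2, the bucketed median, bisection, and majority vote on signs.

Write $\bar p=\min\{p,\log_2d\}$.

**Theorem 6.5** (Lower bounds). *Let $K\ge1$, $\beta\Delta\ge9\epsilon^2$ and $\delta\in(0,1)$. Fix any $n$, $N$, $\alpha<1/2$ and any $K$-bit protocol. For each claim below, there is an instance satisfying Assumptions 1 and 2 on $\mathbb R^d$, with $\boldsymbol w_0=0$ and $F(0)\le\Delta$, on which $E_\epsilon$ and the claim both hold with probability at least $1-\delta$ over the data.*

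*(a) If $d\ge12K$, then $\mathbb E\|\nabla F(\hat{\boldsymbol w})\|_{(2)}^2\ge\epsilon^2+\beta\Delta/(144K)$.*

*(b) If $d\ge256K^2$ and $p\in[2,\infty]$, then $\mathbb E\|\nabla F(\hat{\boldsymbol w})\|_{(p)}^2\ge\max\big\{\epsilon^2,\ \beta\Delta\min\{1,\bar p/K\}/6400\big\}$.*

**Corollary 6.6.** *Let $\mathcal W=\mathbb R^d$, let $\beta$ and $\Delta$ be public, and assume $\beta\Delta\ge9\epsilon^2$. Let $\mathcal R_p(K)$ be the best bound on $\mathbb E\|\nabla F(\hat{\boldsymbol w})\|_{(p)}^2$ that a $K$-bit protocol can guarantee on $E_\epsilon$. Then*

$$\epsilon^2+\frac{\beta\Delta}{144K}\le\mathcal R_2(K)\le\epsilon^2+\frac{63\beta\Delta}{K}\qquad(d\ge12K),$$

$$\mathcal R_p(K)=\Theta\Big(\epsilon^2+\beta\Delta\min\Big\{1,\frac pK,\frac{\log d}K\Big\}\Big)\qquad(d\ge256K^2,\ 2\le p\le\infty).$$

*The constants are absolute, and the upper bounds use at most $K$ secure comparisons.*

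### 6.3 Overview of Security Analysis

A single server sees uniform shares, public coins and opened comparison results. Every model, range, threshold and selected coordinate is a function of the last two. Appendix A simulates the adversary's view from this information. In Algorithm 3, the opened coordinate is an order statistic of the nominations, and the identity of the client who nominated it is not opened.

## 7 Conclusion

Robust training with two servers needs only a constant number of secure comparisons per step on average. In high dimension, the resulting trade-off between disclosure and accuracy is optimal in order for every $p\ge2$, and the floor is exact for $p=2$.

Our guarantees involve the protocol's randomness, whereas (1) is deterministic once the data are fixed. The optimal trade-off when $K$ is much larger than $d$ remains open, as does the best constant in the floor for $p>2$. We do not treat malformed shares, and we report no experiments.

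## A Formal Security Proof

**Proposition A.1.** *Given ideal access to $\mathcal F_{\rm Comp}$ and to public coins, the view of the privacy adversary of Section 4.1 can be perfectly simulated from its own inputs, the public coins and the opened bits.*

*Proof.* The simulator recomputes all public values and runs the corrupted clients on them. If a server is corrupted, the simulator gives it independent uniform ring elements as its shares from uncorrupted clients and as its output shares from $\mathcal F_{\rm Comp}$. To open a bit $z$ for which this server holds the share $z_0$, the simulator sends $z-z_0$ on behalf of the other server.

In a real execution, these shares are also uniform and independent of the shared values, and the opening message obeys the same equation. The two views therefore have the same distribution, jointly with the outputs. ∎

By sequential composition (Goldreich, 2004), replacing the ideal functionalities with secure implementations gives computational security.

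## B Detailed Robustness and Convergence Analysis

### B.1 Proof of Theorem 6.1

*Soundness.* Every answer agrees with the bits of at least $n/2$ clients. More than $n/2$ clients are accurate, so some accurate client $i$ agrees with it. A yes then gives $x<\partial_k\hat F_i(\boldsymbol w)\le g+\epsilon$. A no gives $x\ge\partial_k\hat F_i(\boldsymbol w)\ge g-\epsilon$.

*The mean.* With sound answers, doubling stops at the latest when $R>|g|+\epsilon$. After steps 1 and 2, the point $x_-$ has received a yes and $x_+$ has received a no. Thus

$$x_-\le g+\epsilon,\qquad x_+\ge g-\epsilon .$$

Condition on the execution up to the moment before $u$ is drawn. Let $m$ and $V$ be the conditional mean and variance of $q$. Then

$$m=x_-+(x_+-x_-)\Pr[\text{yes}],\qquad V\le(x_+-x_-)^2/4 .$$

If $g+\epsilon\ge x_+$, then $m\le g+\epsilon$. Otherwise $g+\epsilon$ lies in the bracket. A yes requires $u\le g+\epsilon$, so $\Pr[\text{yes}]\le(g+\epsilon-x_-)/(x_+-x_-)$, and again $m\le g+\epsilon$. The symmetric argument gives $m\ge g-\epsilon$. This holds even if the faulty clients choose their bits after seeing $u$. Averaging gives $|\mathbb Eq-g|\le\epsilon$.

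*The inequality.* We have $-2gm=(g-m)^2-g^2-m^2$. The conditional expectation of the expression in (3) is therefore at most $\epsilon^2-g^2+Z$, where

$$Z=-(1-\eta)m^2+\eta V+c\,(R^2/4-B^2).$$

It remains to show that $Z\le0$.

If $R=B$, the bracket has width $2^{1-r}B$. Hence $V\le\nu B^2$ and $Z\le(\eta\nu-3c/4)B^2=0$.

If $R>B$, the bracket has width $2^{-r}R/2$ and lies in $[R/2,R]$ or in $[-R,-R/2]$. It contains $m$, so $R^2/4\le m^2$ and $V\le\nu R^2/16\le\nu m^2/4$. Therefore

$$Z\le m^2\Big(-1+\eta+\frac{\eta\nu}4+\frac{4\eta\nu}3\Big)=m^2\Big(\frac{1+19\nu/12}{1+2\nu}-1\Big)\le0 .\qquad∎$$

### B.2 Proof of Theorem 6.2

The following two claims hold for any rule of selecting $k_t$.

**Claim 1.** *The default answers are sound, and the calls to Algorithm 1 hold at most $(5+r)T+j$ votes in total.*

*Proof.* We show by induction that $B_t/\Gamma$ is an integer power of two, that $B_t\le2^t\Gamma$, and that $\|\nabla F(\boldsymbol w_t)\|_\infty\le2^t\Gamma$. All three statements hold at $t=0$.

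Suppose they hold at $t$. The gradient bound makes the default answers at step $t$ sound. These answers also force $|q_t|\le R_t\le2^t\Gamma$, which gives the two statements about $B_{t+1}=R_t/2$. By Assumption 1, the gradient changes by at most $\eta|q_t|\le2^t\Gamma$ in the maximum norm. This completes the induction.

Since $R_t=2B_{t+1}$, the number of votes is at most

$$\sum_{t<T}\Big(4+r+\log_2\frac{B_{t+1}}{B_t}\Big)=(4+r)T+\log_2\frac{B_T}{B_0}\le(5+r)T+j .\qquad∎$$

Define $g_t=\partial_{k_t}F(\boldsymbol w_t)$ and

$$\Phi_t=\frac{2\beta}{\eta}\Big(F(\boldsymbol w_t)-\inf_{\mathcal W}F\Big)+cB_t^2 .$$

Then $\Phi_t\ge0$ and $\Phi_0\le C$. By the proof of Claim 1, these variables are bounded for each $t$. Let $\mathbb E_t$ denote expectation given the execution before step $t$.

**Claim 2.** *On $E_\epsilon$, we have $\mathbb E_t\Phi_{t+1}\le\Phi_t+\epsilon^2-\mathbb E_tg_t^2$. Consequently,*

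$$\frac1T\sum_{t<T}\mathbb Eg_t^2\le\epsilon^2+\frac CT. \tag{4}$$

*Proof.* Smoothness along coordinate $k_t$ gives

$$F(\boldsymbol w_{t+1})\le F(\boldsymbol w_t)-\frac\eta\beta g_tq_t+\frac{\eta^2}{2\beta}q_t^2 .$$

Thus $\Phi_{t+1}-\Phi_t\le-2g_tq_t+\eta q_t^2+c(R_t^2/4-B_t^2)$. All answers are sound, so (3) applies conditionally on the execution up to the selection of $k_t$. Averaging over that selection proves the first statement. Summing over $t$ proves (4). ∎

Under uniform selection, $\mathbb E_tg_t^2$ equals $G_t:=\frac1d\|\nabla F(\boldsymbol w_t)\|_2^2$. So (4) is the asserted bound in expectation.

For the probability bound, let $\tau$ be the first $t<T$ with $G_t\le\epsilon^2+2C/T$, and let $\tau=T$ if there is none. The event $\{\tau>t\}$ is determined before step $t$. Multiplying the inequality of Claim 2 by its indicator and summing gives

$$\mathbb E\sum_{t<\tau}(G_t-\epsilon^2)\le\Phi_0-\mathbb E\Phi_\tau\le C .$$

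Every term of the sum exceeds $2C/T$. Hence $2C\Pr[\tau=T]\le C$. ∎

### B.3 Proof of Theorem 6.3

The stopping rule in Algorithm 3 limits the total cost of selection to $T\min\{4\lceil p\rceil,\lceil\log_2d\rceil\}$. Claim 1 adds at most $5T$.

For the error, first consider the process without the stopping rule, extending the faulty clients' strategy arbitrarily. Let $Y_t$ be the largest value of $|\partial_kF(\boldsymbol w_t)|$ on the list at step $t$. Any coordinate $k$ nominated by an accurate client satisfies $|\partial_kF(\boldsymbol w_t)|\ge Y_t-2\epsilon$.

The rank is drawn after the nominations are fixed. So each entry is chosen with probability equal to the fraction of clients who nominated it. With probability greater than $1/2$, the chosen entry was therefore nominated by an accurate client. This gives

$$\mathbb E_tg_t^2\ge\tfrac12\,\mathbb E_t(Y_t-2\epsilon)_+^2 .$$

Now use Lemma D.1 and the inequality $Y_t^2\le2(Y_t-2\epsilon)_+^2+8\epsilon^2$:

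$$\|\nabla F(\boldsymbol w_t)\|_{(p)}^2\le4\,\mathbb E_tY_t^2\le16\,\mathbb E_tg_t^2+32\epsilon^2 .$$

By (4) with $C=6\beta\Delta+\Gamma^2/2$, this process has expected error at most $48\epsilon^2+(96\beta\Delta+8\Gamma^2)/T$.

The $\lambda_t$ are independent, with mean $2$ and variance $2$. By Chebyshev's inequality, their sum exceeds $4T$ with probability at most $1/(2T)$. On that event the actual output is $\boldsymbol w_0$, whose error is at most $\Gamma^2$. Off that event the two processes agree. Errors are nonnegative, so stopping adds at most $\Gamma^2/(2T)$ to the expectation. ∎

### B.4 Proof of Theorem 6.4

Here $\eta=1/3$. Let $\Phi_t=6L(F(\boldsymbol w_t)-\inf_{\mathcal W}F)+cdB_t^2$. Euclidean smoothness gives

$$\Phi_{t+1}-\Phi_t\le\sum_{k=1}^d\Big[-2\,\partial_kF(\boldsymbol w_t)\,\boldsymbol q_t(k)+\tfrac13\boldsymbol q_t(k)^2+c\big(\boldsymbol R_t(k)^2/4-B_t^2\big)\Big].$$

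Apply (3) to each term, which requires no independence between coordinates. We obtain $\mathbb E_t\Phi_{t+1}\le\Phi_t+d\epsilon^2-\|\nabla F(\boldsymbol w_t)\|_2^2$. Summing over $t$ proves the error bound.

By concavity of the logarithm, step $t$ holds at most $d(4+\log_2(B_{t+1}/B_t))$ votes. The total is thus at most $d(4T+\log_2(B_T/B_0))$, and it remains to bound $B_T$.

Put $A_t=\|\nabla F(\boldsymbol w_t)\|_{(2)}$ and $M_t=\max\{B_t,A_t+\epsilon\}$. Soundness gives $\boldsymbol R_t(k)\le\max\{B_t,\,2|\partial_kF(\boldsymbol w_t)|+2\epsilon\}$. Hence

$$B_{t+1}^2\le B_t^2/4+(A_t+\epsilon)^2\le\tfrac54M_t^2 .$$

Also, $A_{t+1}\le A_t+\|\boldsymbol q_t\|_{(2)}/3\le A_t+2B_{t+1}/3\le A_t+M_t$. So $M_{t+1}\le2M_t$, and $B_T\le2^T(B_0+\epsilon)$. ∎

**Remark B.1** (The probability of $E_\epsilon$). Liu et al. (2021) state the failure probability $\delta_{N,\epsilon}^{\,n(1-2\alpha)/2}$. Their derivation treats $x\log x+(1-x)\log(1-x)$ as nonnegative, but it is negative on $(0,1)$.

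For a counterexample, take $d=N=1$, $n=3$, $\alpha=0$ and $f(w;\xi)=(w-\xi)^2/2$ with $\xi\sim\mathrm{Bernoulli}(1/3)$. At $\epsilon=0.4$ we have $\delta_{N,\epsilon}=1/3$. With probability $7/27>3^{-3/2}$, at least two clients draw $\xi=1$. Then $E_\epsilon$ fails and the median gradient has error $2/3$. Formula (2) is the correct statement for their protocol as well as ours.

## C Detailed Optimality Analysis

In both constructions, a sample is identified with its loss function. The faulty clients behave like normal clients whose samples all equal $Q_\theta$, defined below.

### C.1 Proof of Theorem 6.5(a)

*Construction.* Set $J=6K$, $\kappa=\beta/3$ and $a=\sqrt{\Delta/(\kappa J)}$. Choose disjoint blocks of coordinates $I_1,\dots,I_J$, each of the even size $2\lfloor d/(2J)\rfloor\ge d/(2J)$. Choose $\boldsymbol v\in\{\pm1\}^d$ with zero sum on every block. Write

$$s_u(\boldsymbol w)=\sum_{k\in I_u}\boldsymbol w(k),\qquad y(\boldsymbol w)=\langle\boldsymbol v,\boldsymbol w\rangle .$$

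For $\theta\in\{\pm1\}^J$ and $\sigma\in\{\pm1\}$, define

$$Q_\theta=\frac\kappa2\sum_{u=1}^J(s_u-a\theta_u)^2+\frac\kappa2y^2,\qquad H(x)=\int_{-\infty}^x\min\{\epsilon,(2\epsilon+\kappa z)_+\}\,dz .$$

Let $\pi=\delta/(nN)$. A sample loss equals $Q_\theta+H(\sigma y)/\pi$ with probability $\pi$, and equals $Q_\theta$ otherwise. All losses are nonnegative, and $F=Q_\theta+H(\sigma y)$.

*The assumptions hold.* The function $H'$ is $\kappa$-Lipschitz with values in $[0,\epsilon]$. Each of the three parts of $F$ therefore satisfies Assumption 1 with constant $\kappa$, and $F$ satisfies it with constant $\beta$. Moreover,

$$F(0)=\frac\Delta2+\frac{3\epsilon^2}{2\kappa}\le\Delta .$$

If a fraction $\hat\pi$ of a client's samples are of the rare kind, its gradient error is at most $\epsilon|\hat\pi/\pi-1|$ everywhere. This proves Assumption 2.

With probability at least $1-\delta$, no client has a rare sample. Condition on this event. Every normal client then holds $Q_\theta$ and is $\epsilon$-accurate, and the distribution of the execution does not depend on $\sigma$.

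*Splitting the error.* The vector $\boldsymbol v$ is orthogonal to the indicator vectors of the blocks. Hence

$$\|\nabla F\|_{(2)}^2\ge\frac{\kappa^2}{2J}\sum_u(s_u-a\theta_u)^2+z_\sigma^2,\qquad z_\sigma=\kappa y+\sigma H'(\sigma y). \tag{5}$$

Draw $\theta$ and $\sigma$ independently and uniformly. We bound the two terms of (5) at $\hat{\boldsymbol w}$.

*The floor.* If $\kappa|y|\le\epsilon$, then $z_{\pm1}=\kappa y\pm\epsilon$. If $\kappa|y|>\epsilon$, then $|z_\sigma|\ge2\epsilon$ for $\sigma=\operatorname{sign}y$. In both cases $(z_{+1}^2+z_{-1}^2)/2\ge\epsilon^2$. The output is independent of $\sigma$, so $\mathbb Ez_\sigma^2\ge\epsilon^2$.

*The excess.* Fix the coins. The output now has at most $2^K$ possible values. So does the vector $\hat\theta=(\operatorname{sign}s_u(\hat{\boldsymbol w}))_u$, where $\operatorname{sign}0=1$. For each fixed sign vector, its inner product with $\theta$ is sub-Gaussian with variance proxy $J$. The standard bound on the maximum of $2^K$ such variables gives

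$$\mathbb E\langle\hat\theta,\theta\rangle\le\sqrt{2JK\ln2}\le J/2 .$$

Thus $\hat\theta$ and $\theta$ differ in at least $J/4$ positions on average. Each such position has $(s_u-a\theta_u)^2\ge a^2$. The first term of (5) therefore has expectation at least $\kappa^2a^2/8=\beta\Delta/(144K)$.

Some pair $(\theta,\sigma)$ attains at least the average error, which proves (a). ∎

### C.2 Proof of Theorem 6.5(b)

The bound $\epsilon^2$ follows from (a), since $\|\cdot\|_{(p)}\ge\|\cdot\|_{(2)}$. For the other bound, set

$$j=\big\lfloor\min\{2p,\tfrac12\log_2d\}\big\rfloor,\qquad D=2^j,\qquad m=\lceil8K/j\rceil,\qquad a=\sqrt{2\Delta/(\beta m)} .$$

Then $j\ge4$ and $j\ge\bar p/3$. Also $D\le\sqrt d$ and $m\le2K\le\sqrt d$. We can therefore choose $mD$ disjoint blocks, each of size at least $d/(2mD)$. Index them by $(u,v)\in[m]\times[D]$, and let $s_{u,v}$ be the sum of the coordinates in block $(u,v)$.

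For $\theta\in[D]^m$, let every sample loss equal

$$F=Q_\theta=\frac\beta2\sum_{u,v}\big(s_{u,v}-a\mathbf 1\{\theta_u=v\}\big)^2 .$$

Both assumptions hold, $F(0)=\Delta$, and all normal clients have exact gradients.

Draw $\theta$ uniformly and fix the coins. Decode the output by $\hat\theta_u=\arg\max_vs_{u,v}(\hat{\boldsymbol w})$, breaking ties in a fixed way. A fixed element of $[D]^m$ agrees with $\theta$ in at least $m/2$ positions with probability at most

$$2^mD^{-m/2}\le2^{-mj/4}\le2^{-2K}.$$

There are at most $2^K$ possible values of $\hat\theta$. So with probability at least $1/2$, the decoded vector is wrong in at least $m/2$ positions.

At a wrong position $u$, either $s_{u,\theta_u}\le a/2$ or $s_{u,\hat\theta_u}\ge a/2$. In both cases $|\partial_kF(\hat{\boldsymbol w})|\ge\beta a/2$ on an entire block. Such blocks cover at least a fraction $1/(4D)$ of the coordinates. Since $j\le2p$ and $p\ge2$, we have $(4D)^{2/p}\le64$, also when $p=\infty$. Hence

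$$\mathbb E\|\nabla F(\hat{\boldsymbol w})\|_{(p)}^2\ge\frac12\cdot\frac1{64}\cdot\frac{\beta^2a^2}4=\frac{\beta\Delta}{256m}.$$

Finally, $m\le24K/\bar p+1\le25\max\{1,K/\bar p\}$, and some $\theta$ attains at least the average error. ∎

### C.3 Proof of Corollary 6.6

The lower bounds are Theorem 6.5. For the upper bounds, take $r=j=0$ and $\Gamma^2=2\beta\Delta$ in Algorithm 2. Outputting $\boldsymbol w_0$ costs no comparisons and has error at most $2\beta\Delta$ for every $p$.

For $p=2$, output $\boldsymbol w_0$ if $K<5$. Otherwise apply Theorem 6.2 with $T=\lfloor K/5\rfloor\ge K/9$ and $C=7\beta\Delta$.

For general $p$, we have $\bar p\ge2$, so the protocol of Theorem 6.3 uses at most $9\bar pT$ comparisons. Output $\boldsymbol w_0$ if $K<9\bar p$. Otherwise take $T=\lfloor K/(9\bar p)\rfloor\ge K/(18\bar p)$. ∎

## D Auxiliary Lemma

**Lemma D.1.** *Fix $\boldsymbol g\in\mathbb R^d$ and $p\in[2,\infty]$. Draw a list as in Algorithm 3, ignoring the stopping rule, and let $Y$ be the maximum of $|\boldsymbol g(k)|$ over the list. Then $\|\boldsymbol g\|_{(p)}^2\le4\,\mathbb EY^2$.*

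*Proof.* If $p=\infty$, then $Y=\|\boldsymbol g\|_\infty$. Otherwise put $P=\lceil p\rceil$. For $\lambda\ge1$, let $y_\lambda$ be the $\lceil d2^{-P\lambda}\rceil$-th largest of the numbers $|\boldsymbol g(k)|$. At least a fraction $2^{-P\lambda}$ of these numbers are at least $y_\lambda$, and less than that fraction exceed it.

A list of level $\lambda$ therefore has $Y\ge y_\lambda$ with probability at least $1-1/e>1/2$. This gives

$$\mathbb EY^2\ge\frac12\sum_{\lambda\ge1}2^{-\lambda}y_\lambda^2 .$$

Assign each coordinate $k$ to the smallest $\lambda$ with $|\boldsymbol g(k)|\le y_\lambda$. Such a level exists, because $y_\lambda=\|\boldsymbol g\|_\infty$ for large $\lambda$. At most a fraction $2^{-P(\lambda-1)}\le2^{-p(\lambda-1)}$ of the coordinates are assigned to level $\lambda$. Since $p\ge2$,

$$\|\boldsymbol g\|_{(p)}^2\le\Big(\sum_{\lambda\ge1}(2^{1-\lambda}y_\lambda)^p\Big)^{2/p}\le\sum_{\lambda\ge1}4^{1-\lambda}y_\lambda^2\le2\sum_{\lambda\ge1}2^{-\lambda}y_\lambda^2\le4\,\mathbb EY^2 .\qquad∎$$
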